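# Semiconvex Functions as Suprema of Smooth Functions: Converse Theorems and an Exceptional Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a question of Duda and Zajíček: in which Banach spaces is every semiconvex function with modulus $\varphi$ a supremum of smooth functions whose derivatives have a common modulus $C\varphi$? For $\varphi(t)=t^\alpha$, $0<\alpha<1$, this holds exactly when the space has an equivalent norm with modulus of smoothness of power type $1+\alpha$. It holds for all moduli exactly when there is such a norm of power type 2. If an arbitrary loss in the modulus is allowed, the representation on bounded open convex sets characterizes superreflexivity. For the linear modulus alone, power type 2 is the exact condition among spaces which fail type $p$ for some $p<2$ or cotype $q$ for some $q>2$. However, we construct a space without type 2 in which the representation holds for the linear modulus.

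*Keywords:* Semiconvex function, suprema of smooth functions, uniformly smooth renorming, martingale, Tsirelson-type space

*Mathematics Subject Classification:* Primary 26B25; Secondary 46B03, 46B20

## 1. Introduction

A continuous convex function is the upper envelope of its affine minorants. For semiconvex functions, the natural substitute for the affine functions is a family of smooth functions whose derivatives share a modulus of continuity. In $\mathbb R^n$, such representations are found in [16], [5] and [2]. Duda and Zajíček [6] took up the infinite-dimensional case and posed the following problem.

**Question.** Let $f$ be semiconvex with modulus $\varphi$ on an open convex subset $\Omega$ of a Banach space $X$. Is $f$ a supremum of Fréchet differentiable functions whose derivatives are uniformly continuous with one modulus $C\varphi$?

Call $X$ *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. Duda and Zajíček obtained affirmative answers under smoothability assumptions (Theorem DZ below). They expected a negative answer in general but had no example, and we know of none in the literature. *We show that their geometric assumptions are necessary, apart from a real exception for the linear modulus.*

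(a) For $0<\alpha<1$, the answer for $\varphi(t)=t^\alpha$ is affirmative if and only if $X$ is $(1+\alpha)$-smoothable (Theorem 5.2).

(b) The answer is affirmative for every $\varphi$ if and only if $X$ is 2-smoothable (Theorem 5.3).

(c) If $C\varphi$ may be replaced by an arbitrary modulus, the answer for bounded $\Omega$ and all $\varphi$ is affirmative if and only if $X$ is superreflexive (Theorem 5.4).

(d) If $X$ fails type $p$ for some $p<2$, or cotype $q$ for some $q>2$, then (a) remains true for $\alpha=1$ (Theorem 6.2). In general it does not: there is a space without type 2 in which the answer for $\varphi(t)=t$ is affirmative (Theorem 6.5).

Some neighbouring statements are already known to force a smooth renorming. A Whitney extension theorem produces a smooth bump function (see [1]), and approximation of Lipschitz functions by differences of convex functions characterizes superreflexivity [4]. On the other hand, Kryštof's insertion theorem for semiconvex and semiconcave functions holds in every normed space [10]. The difficulty with the Question is that the obvious test functions are unavailable. If $X$ is not $(1+\alpha)$-smoothable, then it has no nonnegative bump which is semiconvex with modulus $t^\alpha$ (this follows from Lemma 3.1).

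Our counterexamples are built on trees. Following Pisier's approach to renorming [14], we express the lack of smoothness by martingales which leave the unit ball at small cost. We run $K$ such martingales in succession, each in a new subspace that depends on the past, and record each outcome by a small Euclidean vector. A semiconvex function can be made to decrease at each of the $K$ records (Lemma 4.1). A smooth function detects only their sum, which is $\sqrt K$ times as long as one record (Lemma 4.2).

## 2. Preliminaries

### 2.1. Basic notation

Throughout, $X\ne\{0\}$ is a real Banach space, $B(x,r)$ is an open ball, and $B=B(0,1)$. Subspaces are closed. Let $\mathcal M$ be the set of nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=\varphi(0+)=0$, and let $\mathcal M_c$ consist of its nonzero concave members. We write $\Phi(t)=t\varphi(t)$ and $\Psi(t)=t\psi(t)$. For $\varphi\in\mathcal M_c$ and $\lambda\ge1$ we will freely use
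$$\varphi(\lambda t)\le\lambda\varphi(t),\qquad \Phi(\lambda t)\le\lambda^2\Phi(t).$$
We fix a nondecreasing $C^\infty$ function $\chi$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The constant $C$ may change from line to line.

**Definition 2.1.** Let $\Omega\subset X$ be open and convex, $f:\Omega\to\mathbb R$, and $\varphi\in\mathcal M$.

(i) $f$ is *semiconvex with modulus $\varphi$* if it is continuous and, for $x,y\in\Omega$ and $\lambda\in[0,1]$,
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\lambda(1-\lambda)\Phi(\|x-y\|).$$

(ii) $\xi\in X^*$ is a *$\varphi$-subgradient* of $f$ at $x$ if $f(y)\ge f(x)+\langle y-x,\xi\rangle-\Phi(\|y-x\|)$ for all $y\in\Omega$.

(iii) $C^{1,\varphi}(\Omega)$ is the set of Fréchet differentiable $g$ with $\|g'(x)-g'(y)\|\le\varphi(\|x-y\|)$ on $\Omega$.

(iv) $f$ is *$\varphi$-representable* on $\Omega$ if, for some $\kappa>0$, it is the supremum of a subfamily of $C^{1,\kappa\varphi}(\Omega)$.

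(v) $X$ has *property $R(\varphi)$* if, for every open convex $\Omega$, every function semiconvex on $\Omega$ with modulus $\varphi$ is $\varphi$-representable on $\Omega$.

A semiconvex function with modulus $\varphi$ has a $\varphi$-subgradient at every point, of norm at most $A$ if the function is $A$-Lipschitz [6, Corollary 4.5 and Remark 4.2]. Conversely, a function which has at every point a $\varphi$-subgradient of norm at most $A$ is $A$-Lipschitz (subdivide segments) and semiconvex with modulus $2\varphi$. Members of $C^{1,\varphi}(\Omega)$ are semiconvex with modulus $\varphi$, and finite-valued suprema preserve semiconvexity with a given modulus [6, Lemmas 5.1 and 5.2].

**Theorem DZ** ([6, Theorems 5.5 and 5.8]). *If $X$ is 2-smoothable, it has $R(\varphi)$ for all $\varphi\in\mathcal M$. If $X$ is $(1+\alpha)$-smoothable, $0<\alpha\le1$, it has $R(t^\alpha)$. If $X$ is superreflexive, every semiconvex function on a bounded open convex set is $\psi$-representable for some $\psi\in\mathcal M$.*

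For $\varphi\in\mathcal M_c$, we call $X$ *$\varphi$-smoothable* if it has an equivalent norm whose modulus of smoothness is at most $C\Phi(t)$ for small $t$, and hence, with a larger $C$, for all $t$. For $\varphi(t)=t^\alpha$ this means $(1+\alpha)$-smoothable.

### 2.2. Subspaces

Let $X$ be infinite-dimensional. By Dvoretzky's theorem, $\ell_2$ is finitely representable in every finite-codimensional subspace of $X$. By the Maurey–Pisier theorem [13], the same is true of $\ell_p$ and $\ell_q$, where $p$ is the supremum of the types of $X$ and $q\le\infty$ is the infimum of its cotypes.

We will choose finite-dimensional subspaces $E_1,E_2,\dots$ by Mazur's procedure. Given $E_1,\dots,E_m$, take a finite-codimensional $X_m\subset X_{m-1}$ with $\|x\|\le2\|x+y\|$ for $x\in E_1+\dots+E_m$ and $y\in X_m$. Any $E_{m+1}\subset X_m$ may be chosen next, and we call it a *new subspace*. At the end, $\|x_i\|\le4\|\sum_j x_j\|$ for all finite sums with $x_j\in E_j$. Hence each functional on $E_i$ has an extension to $X$ which vanishes on all the other $E_j$ and has at most four times its norm.

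## 3. Exit martingales and smooth renormings

A *dyadic martingale* is a finite sequence $x_k=x_{k-1}+\sigma_kh_k$, $1\le k\le n$. Here $x_0$ is constant, the $\sigma_k$ are independent uniform signs, and the *step* $h_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. We add zero steps when martingales of different lengths are concatenated. The *cost* of the martingale is $c_\varphi=\sum_k\mathbb E\,\Phi(\|h_k\|)$. If the martingale stays in $\Omega$, Taylor's formula gives
$$|\mathbb E\,g(x_n)-g(x_0)|\le c_\psi\qquad\text{for } g\in C^{1,\psi}(\Omega).\tag{1}$$

An *exit martingale* is a dyadic martingale with $x_0\in B$ and $\|h_k\|\le2$, such that $h_k=0$ whenever $x_{k-1}\notin B$, and $x_n\notin B$ always. Its values lie in $3B$. Unless stated otherwise, it starts at $0$.

The next lemma is a variant of results of Pisier [14]. The passage from a bump to a norm follows an idea of [7].

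**Lemma 3.1.** *For $\varphi\in\mathcal M_c$, the following assertions are equivalent.*

(i) *$X$ is $\varphi$-smoothable.*

(ii) *Some finite-codimensional subspace of $X$ is $\varphi$-smoothable.*

(iii) *The costs $c_\varphi$ of exit martingales in $X$ are bounded away from zero.*

*Proof.* (i)$\Rightarrow$(ii) is trivial. Assume (ii). Let $P$ be a projection onto the subspace, $N$ its smooth norm, and $|\cdot|$ a Euclidean norm on $\ker P$. Put $\theta(t)=((t-c)^+)^2$ and $U(x)=\theta(N(Px))+|x-Px|^2$, with $c>0$ so small that $\inf_{X\setminus B}U>0$. We have $\theta(b)\le\theta(a)+\theta'(a)(b-a)+(b-a)^2$, with $\theta'(a)\ge 0$, and $\theta'(a)=0$ for $a\le c$. Consequently
$$U(x+h)+U(x-h)-2U(x)\le C\Phi(\|h\|)\qquad(\|x\|\le1,\ \|h\|\le2).$$
So $\mathbb E\,U(x_n)\le Cc_\varphi$ for every exit martingale, which gives (iii).

Assume (iii). For $x\in B$ let $b(x)$ be the infimum of the costs of exit martingales starting at $x$, and put $b=0$ outside $B$. Then $b$ is even, $0\le b\le\Phi(2)$, and $\beta:=\sup b>0$. Moreover,
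$$b(x)\le\tfrac12\big(b(x+h)+b(x-h)\big)+\Phi(\|h\|)\qquad(x,h\in X).\tag{2}$$
This follows by concatenation if $x\in B$ and $\|h\|\le2$, and is trivial otherwise.

Let $V$ be the least concave majorant of $b$ on $3B$. Thus $V(x)$ is the supremum of $\sum\lambda_ib(x_i)$ over convex combinations $x=\sum\lambda_ix_i$ in $3B$, and $V(0)=\beta$. If such a sum exceeds $\beta/3$, the points $x_i\in B$ have total weight $\lambda>1/3$, so $\|x\|<7/3$. Translating just these points by $\pm h/\lambda$ and using (2), we obtain
$$V(x+h)+V(x-h)\ge2V(x)-6\Phi(\|h\|)\quad\text{if } V(x)>\beta/3,\ \|h\|\le1/3.\tag{3}$$
The function $W=2-2V/\beta$ is even and convex, with $W(0)=0$ and $0\le W\le2$. The set $\{W\le1\}$ lies between $\frac32B$ and $\frac73B$. Its Minkowski functional $N$ is therefore an equivalent norm, and $N\le\max(1,W)$ on $3B$.

Let $N(x)=1$ and $\xi\in\partial W(x)$. Then $W(x)=1$, $\langle x,\xi\rangle\ge1$ and $\|\xi\|\le3/2$. For small $h$ put $\lambda_\pm=1\pm\langle h,\xi\rangle/\langle x,\xi\rangle$. Then $x\pm h=\lambda_\pm(x+h_\pm)$, where $\langle h_\pm,\xi\rangle=0$ and $\|h_\pm\|\le C\|h\|$. Since $W(x-h_\pm)\ge1$, (3) gives $W(x+h_\pm)\le1+C\Phi(\|h\|)$. Hence $N(x+h)+N(x-h)\le2+C\Phi(\|h\|)$, with $C$ independent of $x$. This is (i). □

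Let $\mathcal E_n$ be the class of exit martingales with $\sum\mathbb E\|h_k\|\le162$ and $\sum\mathbb E\|h_k\|^2\le6000/n$. For $\psi\in\mathcal M_c$ and $\delta>0$ we have $\psi(t)\le\psi(\delta)(1+t/\delta)$, so
$$\lim_{n\to\infty}\ \sup_{\mathcal E_n}c_\psi=0.\tag{4}$$

**Lemma 3.2.** *If $X$ is not superreflexive, then every finite-codimensional subspace of $X$ contains a member of $\mathcal E_n$ for each $n\ge16$.*

*Proof.* Such a subspace is not superreflexive, so it suffices to consider $X$ itself. By James's theorem [8], the unit ball of $X^*$ contains a dyadic martingale $(y_k)_{k\le n}$ with steps $\delta_k$ of norm greater than $1/4$. Choose steps $h_k\in X$ with $\|h_k\|=32/n$ and $\langle h_k,\delta_k\rangle\ge8/n$, and put $x_n=\sum\sigma_kh_k$. Then $\mathbb E\langle x_n,y_n\rangle\ge8$ and $\|x_n\|\le32$. So $\|x_n\|\ge2$ with probability at least $1/5$.

Run independent copies of this martingale in succession, stopping on leaving $B$. The expected number of runs is at most 5. Once the probability of still being in $B$ is below $1/n$, finish with one step of length 2. The resulting martingale belongs to $\mathcal E_n$. □

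## 4. Semiconvex functions associated with trees

A *tree of height $K$* is a finite or countable rooted tree all of whose branches end at depth $K$. The letter $w$ denotes a node other than the root, $w^-$ its parent, and $\omega$ a leaf. We write $v\le\omega$ if the node $v$ lies on the branch leading to $\omega$.

**Lemma 4.1.** *Let $\varphi\in\mathcal M_c$, $0<\eta\le s$, and $L:=K\Phi(\eta)\le\Phi(s)$. Suppose that points $z_\omega\in X$ and functionals $p_w,\ell_w\in X^*$, indexed by a tree of height $K$, satisfy $\|p_w\|\le4/\eta$, $\|\ell_w\|\le4/s$, and*

(a) *$p_w(z_\omega)=\ell_w(z_\omega)=1$ if $w\le\omega$;*

(b) *$p_w(z_\omega)\in\{0,-1\}$ if $w\not\le\omega$;*

(c) *$\ell_w(z_\omega)=0$ if $w^-\not\le\omega$.*

*Then there is $f:X\to\mathbb R$ such that $f(z_\omega)=-L$ for all $\omega$, and $f=0$ on the common kernel of the $p_w$ and $\ell_w$. It is semiconvex with modulus $C_0\varphi$ and Lipschitz with constant $C_0K\varphi(\eta)$, where $C_0$ is an absolute constant.*

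*Proof.* Let $b$ be the supremum of all the functions
$$p_w-\chi(2\ell_w-1),\qquad 2\chi(4\ell_w)-1-p_{w^-},\qquad p_w+p_{w'}-1.$$
In the second family, $w$ has depth at least 2. In the third, $w\neq w'$ have the same depth. Put
$$P=L(10b-1),\qquad f_0=-\Phi(\eta)\sum_w\chi(5p_w-3)\in[-\infty,0],\qquad f=\max(f_0,P).$$
By (a)–(c), $b(z_\omega)\le0$ and $f_0(z_\omega)=-L$, so $f(z_\omega)=-L$. On the common kernel, $b=f_0=0$, so $f=0$.

It suffices to find at each $x$ a $C\varphi$-subgradient of $f$ of norm at most $CK\varphi(\eta)$. The function $P$ is a supremum of smooth functions whose derivatives are bounded by $CL/\eta=CK\varphi(\eta)$ and have modulus of continuity
$$C(L/s)\min(t/s,1)\le C\varphi(t).$$
If $f(x)=P(x)$, we can therefore use a subgradient of $P$.

Call $x$ *good* if $b(x)\le1/10$, and call $w$ *heavy* for $x$ if $p_w(x)>0.55$. For good $x$, the three families defining $b$ show the following.

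1. If $w$ is heavy, then $\ell_w(x)>1/2$.
2. If $\ell_w(x)\ge1/4$ and $w$ has depth at least 2, then $p_{w^-}(x)\ge0.9$.
3. At most one node of each depth is heavy.

So the heavy nodes form a chain $w_1<\dots<w_k$ of depths $1,\dots,k$, and $p_{w_i}(x)\ge0.9$ for $i<k$. On $B(x,\eta/80)$ each $p_w$ differs from $p_w(x)$ by at most $0.05$. On that ball, therefore,
$$f_0=-\Phi(\eta)\big(k-1+\chi(5p_{w_k}-3)\big),\tag{5}$$
or $f_0=0$ if $k=0$.

Now suppose $f(x)=f_0(x)$. Then $P(x)\le0$, so $x$ is good. Put $\xi=f_0'(x)$. By (5), $\|\xi\|\le C\varphi(\eta)$. For $\|h\|<\eta/80$,
$$f(x+h)-f(x)-\langle h,\xi\rangle\ge-C\Phi(\eta)\|h\|^2/\eta^2\ge-C\Phi(\|h\|).$$

Let $\|h\|\ge\eta/80$ and $y=x+h$. Both $|\langle h,\xi\rangle|$ and $\Phi(\eta)$ are at most $C\Phi(\|h\|)$. It remains to show that $f(y)\ge f(x)-C\Phi(\|h\|)$.

If $y$ is not good, then $f(y)>0\ge f(x)$. If $y$ is good and has $m$ heavy nodes, then $f(y)\ge-m\Phi(\eta)$. This suffices when $m\le1$. It also suffices when $\|h\|>s/16$, since then $m\Phi(\eta)\le\Phi(s)\le C\Phi(\|h\|)$.

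In the remaining case, let $w$ be the last heavy node for $y$. Then $\ell_w(x)\ge\ell_w(y)-1/4\ge1/4$, so $p_{w^-}(x)\ge0.9$. Hence $f(x)\le-(m-1)\Phi(\eta)\le f(y)+\Phi(\eta)$. □

**Construction.** Let $2\le q\le\infty$, and let $\ell_q$ be finitely representable in every finite-codimensional subspace of $X$. Let $\mathcal E$ be a class of exit martingales such that every finite-codimensional subspace contains a member of $\mathcal E$. Given $K\in\mathbb N$ and $0<\eta\le s\le1$, we build a finite tree of height $K$, level by level.

For a node $v$ of depth less than $K$, choose a member of $\mathcal E$ lying in a new subspace $E_v$, and multiply it by $s$. Let $m_{v,i}$ be its terminal values, indexed by its sign sequences $i$. Thus $s\le\|m_{v,i}\|<3s$. The children of $v$ are the triples $w=(v,i,\sigma)$ with $\sigma=\pm1$.

When the tree is complete, choose vectors $e_{v,i}$ spanning one further new subspace, with
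$$\|a\|_q\le\Big\|\sum a_{v,i}e_{v,i}\Big\|\le2\|a\|_q .$$
For $w=(v,i,\sigma)$ put $m_w=m_{v,i}$ and $e_w=\sigma e_{v,i}$, and define
$$M_\omega=\sum_{w\le\omega}m_w,\qquad T_\omega=\eta\sum_{w\le\omega}e_w,\qquad z_\omega=M_\omega+T_\omega .$$
Note that $\|T_\omega\|\le\rho:=2K^{1/q}\eta$.

Let $p_w$ be $\sigma/\eta$ times the coordinate functional of $e_{v,i}$. Let $\ell_w$ be a functional on $E_v$ of norm at most $1/s$ with $\ell_w(m_w)=1$. Extend these functionals as in Section 2.2. They satisfy the norm bounds and conditions (a)–(c) of Lemma 4.1.

We may also build countably many trees one after another, within a single run of Mazur's procedure, and extend the functionals at the end. The functionals of each tree then vanish at the points of all the others.

**Lemma 4.2.** *In this construction, let $\psi\in\mathcal M_c$ and $\varepsilon=\sup_{\mathcal E}c_\psi$. For $g\in C^{1,\psi}(B(0,5Ks))$ and $0<t\le1$,*
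$$g(0)\le\max_\omega g(z_\omega)+\Psi(\rho)+3K\varepsilon/t+2K\eta\,\psi(2t\eta).$$

*Proof.* Choose $\omega$ at random by passing from each node to a uniformly chosen child. For $0\le\tau\le1$ put $u(\tau)=\mathbb E\,g(M_\omega+\tau T_\omega)$.

The variable $M_\omega+\tau T_\omega$ is the terminal value of a dyadic martingale in $B(0,5Ks)$. Namely, at the node $v$ we run the martingale chosen in $E_v$, and then make the single step $\pm\tau\eta e_{v,i}$. By (1),
$$|u(\tau)-g(0)|\le K\varepsilon+K\Psi(2\tau\eta).$$
The oscillation of $u'$ on $[0,1]$ is at most $\Psi(\rho)$. So the mean value theorem gives
$$u(1)\ge u(0)+\frac{u(t)-u(0)}t-\Psi(\rho)\ge g(0)-\frac{3K\varepsilon+K\Psi(2t\eta)}t-\Psi(\rho).$$
Since $u(1)\le\max_\omega g(z_\omega)$, the assertion follows. □

## 5. Converses of the representation theorems

**Theorem 5.1.** *Let $\varphi\in\mathcal M_c$ and $2\le q\le\infty$. Suppose that $X$ is not $\varphi$-smoothable, that $\ell_q$ is finitely representable in every finite-codimensional subspace of $X$, and that*
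$$\sup_{K\in\mathbb N}\ \limsup_{\eta\to0+}\frac{K\Phi(\eta)}{\Phi(K^{1/q}\eta)}=\infty.\tag{6}$$
*Then there is a Lipschitz function on $X$, semiconvex with modulus $\varphi$, which is not $\varphi$-representable on any ball centred at $0$.*

The assumption on $\ell_q$ is automatic for $q=2$, and (6) is automatic for $q>2$.

*Proof.* By (6), for each $n$ we can choose $K_n$, then $s_n=1/(nK_n)$, and then $\eta_n\le s_n$, so that
$$L_n:=K_n\Phi(\eta_n)\le\Phi(s_n),\qquad K_n\varphi(\eta_n)\le1,\qquad \Phi(2K_n^{1/q}\eta_n)\le4^{-n}L_n .$$
Next choose $t_n\in(0,1]$, and then $\varepsilon_n>0$, with
$$3K_n\varepsilon_n/t_n+2K_n\eta_n\varphi(2t_n\eta_n)\le4^{-n}L_n .$$
By Lemma 3.1, every finite-codimensional subspace contains an exit martingale with $c_\varphi\le\varepsilon_n$. Using these classes of martingales, build the trees with parameters $K_n,s_n,\eta_n$ one after another. Let $f_n$ be the function given by Lemma 4.1 for the $n$-th tree.

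The function $f=\sum_n2^{-n}f_n$ is Lipschitz and semiconvex with modulus $C_0\varphi$. It satisfies $f(0)=0$, and $f=-2^{-n}L_n$ at the points $z_\omega$ of the $n$-th tree.

Fix $r,\kappa>0$, and take $n$ with $5/n<r$ and $2^n>4\kappa$. By Lemma 4.2, every $g\in C^{1,\kappa\varphi}(B(0,r))$ with $g\le f$ satisfies
$$g(0)\le-2^{-n}L_n+2\kappa4^{-n}L_n\le-2^{-n-1}L_n .$$
So the supremum of all such $g$ is negative at $0$. The function $f/C_0$ has the required properties. □

**Theorem 5.2.** *For $0<\alpha<1$, the following assertions are equivalent.*

(i) *$X$ is $(1+\alpha)$-smoothable.*

(ii) *$X$ has property $R(t^\alpha)$.*

(iii) *Every Lipschitz function on $X$ which is semiconvex with modulus $t^\alpha$ is $t^\alpha$-representable on some ball centred at $0$.*

*Proof.* Theorem DZ gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. If (i) fails, apply Theorem 5.1 with $q=2$. The quotient in (6) equals $K^{(1-\alpha)/2}$. □

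**Theorem 5.3.** *$X$ has property $R(\varphi)$ for every $\varphi\in\mathcal M$ if and only if $X$ is 2-smoothable.*

*Proof.* One implication is contained in Theorem DZ. Suppose that $X$ is not 2-smoothable, and put $A_n=1!+\dots+n!$. By Lemma 3.1, there are exit martingales $W_n$ with $\sum_k\mathbb E\|h_k\|^2\le1/(nA_n)$. Let $V_n=\sum_k\mathbb E\|h_k\|$ for $W_n$. Choose $s_n>0$ with
$$(n+1)!\,s_{n+1}\le\min\Big(\frac{n!\,s_n}2,\frac1{2nV_n}\Big),$$
and put $\varphi(t)=\sum_n n!\min(t,s_n)$. Then $\varphi\in\mathcal M_c$, and
$$\varphi(t)\le A_nt+2(n+1)!\,s_{n+1}\qquad\text{for all }n.\tag{7}$$
Thus $c_\varphi(W_n)\le2/n$, and $X$ is not $\varphi$-smoothable by Lemma 3.1.

Since $\varphi(s_n)\ge n!\,s_n$ and $A_{n-1}\le2(n-1)!$, the estimate (7) also gives
$$\varphi(\sqrt K s_n)\le(2\sqrt K/n+2)\,\varphi(s_n).$$
So for $q=2$ the upper limit in (6) is at least $\sqrt K/2$. Theorem 5.1 shows that $R(\varphi)$ fails. □

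**Theorem 5.4.** *The following assertions are equivalent.*

(i) *$X$ is superreflexive.*

(ii) *Every semiconvex function on a bounded open convex subset of $X$ is $\psi$-representable for some $\psi\in\mathcal M$.*

(iii) *Every function which is semiconvex on $B$ with modulus $t^{1/8}$ is $\psi$-representable on $B$ for some $\psi\in\mathcal M$.*

*Proof.* By Theorem DZ, only (iii)$\Rightarrow$(i) needs proof. Suppose that $X$ is not superreflexive, and put $\varphi(t)=t^{1/8}$ and $q=2$. Choose $e\in X$ and $x^*\in X^*$ with $\|e\|=\|x^*\|=x^*(e)=1$.

Fix $n\ge1$. Take $K\ge n$ so large that $s=2^{-n}/(5K)$ and $\eta=K^{-4}$ satisfy $\eta\le s$ and $L_n:=K\Phi(\eta)=K^{-7/2}\le\Phi(s)$. Then $\rho=2L_n$. By Lemma 3.2, for each $j\ge16$ we can build a tree inside $\ker x^*$ with these parameters and the class $\mathcal E_j$. Build these trees one after another and identify their roots.

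Lemma 4.1 applies to the resulting countable tree. It gives a Lipschitz function $f_n$, semiconvex with modulus $C_0\varphi$, with $f_n(0)=0$ and $f_n(z_\omega)=-L_n$.

Let $\psi\in\mathcal M_c$ and $g\in C^{1,\psi}(B(0,2^{-n}))$, and suppose that $g\le f_n$ on $B(0,2^{-n})\cap\ker x^*$. Apply Lemma 4.2 to the $j$-th tree. Let $j\to\infty$, using (4), and then let $t\to0$. We obtain
$$g(0)\le-L_n\big(1-2\psi(2L_n)\big).\tag{8}$$

Put $c_n=1-2^{-n}$ and $F_n(x)=f_n(x-c_ne)+a_n(x^*(x))$, where the $a_n$ are affine functions on $\mathbb R$. Each $F_n$ is bounded on $B$. So we can choose the $a_n$ inductively so that, for all $m<n$,
$$F_n\ge F_m\ \text{ on } B\cap\{x^*=c_n\},\qquad F_n\le F_m\ \text{ on } B\cap\{x^*\le c_{n-1}\}.$$
Then $f=\sup_nF_n$ is locally a finite maximum on $B$, and hence is semiconvex there with modulus $C_0\varphi$. Moreover, $f=F_n$ on $B\cap\{x^*=c_n\}$.

Suppose that $f$ is the supremum of a subfamily of $C^{1,\psi}(B)$ with $\psi\in\mathcal M$. The least common modulus of the derivatives is subadditive, so we may assume $\psi\in\mathcal M_c$ [6, Lemma 2.3]. By (8), each member $g$ of the family satisfies
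$$g(c_ne)\le f(c_ne)-L_n\big(1-2\psi(2L_n)\big).$$
Since $L_n\to0$, this is a contradiction for large $n$. So $f/C_0$ violates (iii). □

## 6. The linear modulus

For $\varphi(t)=t$ and $q=2$, condition (6) fails, and other arguments are needed. The first is a version of the soft covering argument of information theory, which goes back to Wyner [17].

**Proposition 6.1.** *If $\ell_p$ is finitely representable in $X$ for some $1\le p<2$, then there is a Lipschitz function on $X$, semiconvex with linear modulus, which is not $t$-representable on any ball centred at $0$.*

*Proof.* Let $y$ and $\zeta$ be sums of 40 and 39 independent uniform vectors from $\{-1,1\}^n$, respectively. For $a\in\{-1,1\}^n$, the law of $a+\zeta$ has density $D_a(y)=\prod_i(1+a_iy_i/40)$ with respect to the law of $y$. The average of $D_a$ over $a$ is 1, and $\mathbb E\,D_a(y)^2=(1+1/40)^n$.

Choose $N=\lceil e^{n/20}\rceil$ independent uniform vectors $a^1,\dots,a^N$. The expected value of $\mathbb E_y\big(N^{-1}\sum_jD_{a^j}(y)-1\big)^2$ is at most $e^{-n/40}$. By Hoeffding's inequality, the probability that $|\langle a^j,a^k\rangle|>n/2$ for some $j\neq k$ is at most $N^2e^{-n/8}$, which tends to 0. For large $n$ we can therefore fix the vectors so that
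$$|\langle a^j,a^k\rangle|\le n/2\quad(j\ne k),\qquad \mathbb E_y\Big|N^{-1}\sum_jD_{a^j}(y)-1\Big|\le2e^{-n/80}.\tag{9}$$

Given $\delta>0$, take a linear map $J:\mathbb R^n\to X$ with
$$8\delta n^{-1/p}\|a\|_p\le\|Ja\|\le16\delta n^{-1/p}\|a\|_p .$$
The set $A=\{\pm Ja^j:1\le j\le N\}$ is $4\delta$-separated, and its points have norm at least $8\delta$. Put
$$\theta(t)=\delta^2(\chi(t/\delta)-1),\qquad f_{\delta,n}(x)=\theta(\operatorname{dist}(x,A)).$$
This function is even, nonpositive and $C\delta$-Lipschitz. It vanishes at $0$ and equals $-\delta^2$ on $A$.

Let $z\in A$ be nearest to $x$, and let $\xi$ be $\theta'(\|x-z\|)$ times a subgradient of the norm at $x-z$. For $\|h\|\le\delta$, separation gives $f_{\delta,n}(x+h)=\theta(\|x+h-z\|)$. Since $\theta'\ge0$ and $|\theta''|\le C$,
$$f_{\delta,n}(x+h)\ge f_{\delta,n}(x)+\langle h,\xi\rangle-C\|h\|^2 .$$
For $\|h\|>\delta$ the same inequality follows from $|f_{\delta,n}|\le\delta^2$ and $\|\xi\|\le C\delta$. So $f_{\delta,n}$ is semiconvex with modulus $Ct$, where $C$ is absolute.

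Let $g\in C^{1,\kappa t}(B(0,r))$ be even, with $r>640\delta$. Then $|g-g(0)|\le C\kappa\delta^2$ on $J([-40,40]^n)$. Let $a$ be uniform among the $a^j$ and independent of $\zeta$. By (1), both
$$|\mathbb E\,g(Jy)-g(0)|\quad\text{and}\quad|\mathbb E\,g(Ja+J\zeta)-\mathbb E\,g(Ja)|$$
are at most $C\kappa\delta^2n^{1-2/p}$. By (9), $|\mathbb E\,g(Ja+J\zeta)-\mathbb E\,g(Jy)|\le C\kappa\delta^2e^{-n/80}$. Hence
$$g(0)\le\max_Ag+\kappa\delta^2\gamma_n,$$
where $\gamma_n\to0$ depends only on $n$ and $p$.

Choose large $n_k$ with $\gamma_{n_k}\le4^{-k}$, and put $f=\sum_k2^{-k}f_{1/k,n_k}$. If $g\in C^{1,\kappa t}(B(0,r))$ and $g\le f$, then the even part of $g$ has the same two properties. Thus, for $k>640/r$,
$$g(0)\le k^{-2}(-2^{-k}+\kappa4^{-k}).$$
For large $k$ this bound is negative, whereas $f(0)=0$. □

**Theorem 6.2.** *Suppose that $X$ fails type $p$ for some $p<2$, or fails cotype $q$ for some $q>2$. Then $X$ has property $R(t)$ if and only if it is 2-smoothable.*

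*Proof.* Sufficiency is contained in Theorem DZ. For necessity, combine the Maurey–Pisier theorem with Proposition 6.1 in the first case, and with Theorem 5.1 in the second. □

In particular, for $1<p<\infty$ and $0<\alpha\le1$, an infinite-dimensional $L_p(\mu)$ has $R(t^\alpha)$ exactly when $\alpha\le p-1$.

We now show that the extra assumption in Theorem 6.2 cannot be omitted. Put $\theta_j=2^{-j}/10$, $v_0=0$, $v_1=1$, and define recursively, for $j\ge0$,
$$R_j=2^{j+1}5^{v_j},\qquad r_j=\prod_{i=1}^{j+1}(2R_i/\theta_i+2)^{5^{v_i}},\qquad v_{j+2}=j+2+(2^{j+1}+1)^{r_0+\dots+r_j}.$$
Consider the following condition on $X$.

**(H)** The space $Y=X^*$ is 2-smoothable. Moreover, there are $D\ge1$ and subspaces $Y_j\subset Y$ of codimension at most $j$, $j\ge0$, such that every subspace of $Y_j$ of dimension at most $r_j$ is $D$-isomorphic to a Euclidean space.

Under (H), $X$ is reflexive. Both (H) and $R(t)$ are invariant under renorming. So we may assume that the derivative $J:Y\to X$ of $\|\cdot\|^2$ is Lipschitz, with constant $S$ [6, Lemmas 2.6 and 5.3].

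Let $\mathcal Q$ be the set of quadratic forms $Q$ on $X$ with $0\le Q\le\|\cdot\|^2$. It is convex and compact in the pointwise topology. The next lemma is a nonlinear relative of the Hilbert-valued extension property discussed in [3].

**Lemma 6.3.** *Assume* (H). *There is $c>0$ with the following property. Let $f$ be semiconvex with modulus $t$ on an open convex set $\Omega\ni0$, and let $f\ge-\|\cdot\|^2$. Then some $Q\in\mathcal Q$ satisfies $Q\ge c$ on $\{f\le-1\}$.*

*Proof.* By compactness and the minimax theorem, it suffices to prove the following. If $Z$ is a random vector with finitely many values, all in $\{f\le-1\}$, then
$$\varepsilon:=\max_{Q\in\mathcal Q}\mathbb E\,Q(Z)\ge c .$$
We may assume $\varepsilon\le1$.

*Step 1. Almost orthogonal operators.* We construct subspaces $V_j\subset X$ with $\dim V_j\le v_j$ and $V_j^\perp\subset Y_j$. Let $V_0=\{0\}$ and $V_1=Y_1^\perp$. Given $V_j$, consider the operators $X\to\ell_2^{r_j}$ of norm at most 1 which vanish on $V_j$. Choose among them one, $T_j$, maximizing $\beta_j=\mathbb E\|T_jZ\|^2$; it exists by weak compactness.

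Let $W_j$ be the sum of the ranges of $T_0^*,\dots,T_j^*$. Take a $2^{-j}$-net in its unit sphere with at most $(2^{j+1}+1)^{\dim W_j}$ points. Let $V_{j+2}$ be spanned by $Y_{j+2}^\perp$ and the image of this net under $J$.

If $y\in W_j$ and $z$ is in the range of $T_{j+2}^*$, then $z\in V_{j+2}^\perp$, so $|\langle Jy,z\rangle|\le S2^{-j}\|y\|\|z\|$. Therefore
$$\|y+z\|^2\le(1+S2^{-j})\|y\|^2+2S\|z\|^2 .$$
Iterating separately over even and odd indices gives $\|\sum T_j^*u_j\|^2\le C\sum\|u_j\|^2$, with $C$ depending only on $S$. By duality, $\sum_j\|T_jx\|^2\le C\|x\|^2$. Hence
$$\sum_j\beta_j\le C\varepsilon.\tag{10}$$

*Step 2. A martingale ending at $Z$.* For $j\ge1$ choose a set $\Lambda_j$ of at most $5^{v_j}$ unit functionals such that $\|v\|\le2\max_{\lambda\in\Lambda_j}|\langle v,\lambda\rangle|$ on $V_j$. Put $\Lambda_0=\emptyset$. Since $\mathbb E\langle Z,\lambda\rangle^2\le\varepsilon\le1$, Chebyshev's inequality shows that the event
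$$|\langle Z,\lambda\rangle|\le R_j\quad\text{for all } j\ge1,\ \lambda\in\Lambda_j$$
has probability at least $1/2$. Condition on this event, and denote the new expectation by $\mathbb E'$.

Let $\mathcal P_j$ be the partition generated by the integer parts of $\langle Z,\lambda\rangle/\theta_i$, where $\lambda\in\Lambda_i$ and $i\le j$. Then $\mathcal P_0$ is trivial and $\mathcal P_{j+1}$ has at most $r_j$ atoms. Choose $n$ so that $Z$ has at most $r_n$ values. Put
$$Z_j=\mathbb E'(Z\mid\mathcal P_j)\ \ (j\le n),\qquad Z_{n+1}=Z,\qquad d_j=Z_{j+1}-Z_j .$$
Each $d_j$ has at most $r_j$ values. Also $|\langle d_j,\lambda\rangle|\le\theta_j$ for $\lambda\in\Lambda_j$, because $Z_j$ and $Z_{j+1}$ are averages of $Z$ over subsets of one atom of $\mathcal P_j$. Applying the norming property of $\Lambda_j$ to a nearest point of $V_j$, we get
$$\|d_j\|\le3\operatorname{dist}(d_j,V_j)+2\theta_j .$$

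*Step 3. Its cost.* For each value $d$ of $d_j$, choose a unit functional in $V_j^\perp$ whose value at $d$ is $\operatorname{dist}(d,V_j)$. These functionals span a subspace $G\subset Y_j$ of dimension at most $r_j$. By (H), there is an isomorphism $U$ of a Euclidean space onto $G$ with $\|U\|\le1$ and $\|U^{-1}\|\le D$.

The operator $T=U^*$ on $X$ is one of those considered in the choice of $T_j$, and $\operatorname{dist}(d_j,V_j)\le D\|Td_j\|$. Martingale differences in a Euclidean space are orthogonal, so
$$\mathbb E'\|Td_j\|^2\le\mathbb E'\|TZ\|^2\le2\beta_j .$$
Thus $\mathbb E'\|d_j\|^2\le36D^2\beta_j+8\theta_j^2$.

Using a subgradient of $f$ at each value of $Z_j$, we have $\mathbb E'f(Z_{j+1})\ge\mathbb E'f(Z_j)-\mathbb E'\|d_j\|^2$. Moreover, $\|Z_0\|^2\le2\varepsilon$, as is seen by applying a functional which norms $Z_0$. Hence $f(Z_0)\ge-2\varepsilon$. With (10), this gives
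$$-1\ge\mathbb E'f(Z)\ge-2\varepsilon-36D^2C\varepsilon-1/8 .$$
So $\varepsilon$ is bounded below by a positive constant depending only on $D$ and $S$. □

**Proposition 6.4.** *Condition* (H) *implies $R(t)$.*

*Proof.* Let $f$ be semiconvex with modulus $t$ on $\Omega$, and fix a point of $\Omega$. After a translation and the subtraction of an affine function, we may assume that the point is $0$, that $f(0)=0$, and that $f\ge-\|\cdot\|^2$. It suffices to find $G\in C^{1,Ct}(X)$ with $G(0)=0$ and $-G\le f$, where $C$ depends only on $X$.

Apply Lemma 6.3 to $4^{-k}f(2^k\,\cdot)$ for each $k\in\mathbb Z$. We obtain $Q_k\in\mathcal Q$ with $Q_k\ge c4^k$ on $\{f\le-4^k\}$. Put
$$q_l=c^{-1}2^{-l}\sum_{k\ge l}2^{-k}Q_k,\qquad G=\sum_{l\in\mathbb Z}4^{l+1}\chi(2q_l-1).$$
The quadratic forms $q_l$ satisfy
$$0\le q_l\le2c^{-1}4^{-l}\|\cdot\|^2,\qquad q_{l-1}\ge2q_l,\qquad q_l\ge1\ \text{ on }\{f\le-4^l\}.$$

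The second derivative of the $l$-th term of $G$ vanishes unless $1/2<q_l<1$. At any given point this holds for at most one $l$. Where it holds, $\|q_l'\|\le C2^{-l}$ and $\|q_l''\|\le C4^{-l}$. So all partial sums have second derivative bounded by one constant $C$.

The $l$-th term is $O(4^l)$ and its derivative is $O(2^l)$. On a given bounded set, both vanish for large $l$. Thus the series and its derivative converge uniformly on bounded sets, and $G\in C^{1,Ct}(X)$.

Clearly $G\ge0$ and $G(0)=0$. If $4^l\le-f(x)<4^{l+1}$, then $q_l(x)\ge1$, so $G(x)\ge4^{l+1}>-f(x)$. □

**Theorem 6.5.** *There is a separable superreflexive space which has property $R(t)$ but does not have type 2. In particular, it is not 2-smoothable.*

*Proof.* We use the dual of a variant of Johnson's 2-convexified Tsirelson space [9]. Put $N(m)=(8m^2+1)^m$ and $F(n)=N(r_{n-1})$. Let $\mathcal S_0$ consist of the subsets of $\mathbb N$ with at most one element. Let $\mathcal S_{k+1}$ consist of $\emptyset$ and the sets $A$ which are unions of at most $F(\min A)$ members of $\mathcal S_k$. These families increase with $k$ and are closed under taking subsets.

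Let $Y$ be the completion of the finitely supported sequences under the norm
$$\|y\|^2=\sum_{k\ge1}2^{-k}\sup_{A\in\mathcal S_k}\sum_{i\in A}y(i)^2 .$$
This is a 2-convex Banach lattice with a normalized unconditional basis. Let $Y_j$ consist of the vectors supported in $(j,\infty)$. If $y_1,\dots,y_m\in Y_j$ have disjoint supports and $m\le F(j+1)$, the definition of $\mathcal S_{k+1}$ gives
$$\tfrac12\sum\|y_i\|^2\le\Big\|\sum y_i\Big\|^2\le\sum\|y_i\|^2.\tag{11}$$

Among any $2j$ disjoint unit vectors, at least $j$ lie in $Y_j$. So (11) shows that $Y$ does not contain the spaces $\ell_\infty^n$ uniformly on disjoint vectors. Hence $Y$ is $q$-concave for some finite $q$ [12, 1.f.7 and 1.f.12]. A 2-convex lattice with this property is 2-smoothable [12, 1.d.8 and 1.f.1].

Next let $E\subset Y_j$ have dimension $m\le r_j$. Take an Auerbach basis $y_1,\dots,y_m$ of $E$, and put $w=\sum|y_i|$. On the support of $w$, round each ratio $y_i/w$ down to a multiple of $1/(4m^2)$. This changes $y_i$ by at most $1/(4m)$ in norm, so the new vectors span a space 2-isomorphic to $E$. They lie in the span of at most $N(m)\le F(j+1)$ disjoint pieces of $w$. By (11), $E$ is 3-isomorphic to a Euclidean space. Thus $X=Y^*$ satisfies (H), and it has $R(t)$ by Proposition 6.4.

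It remains to show that $X$ does not have type 2. First, no infinite set has all its finite subsets in one $\mathcal S_k$. This is clear for $k=0$. If an infinite set $A$ had this property for $\mathcal S_{k+1}$, König's lemma would split $A$ into $F(\min A)$ sets having it for $\mathcal S_k$, and one of these would be infinite.

Pták's lemma [15] now gives a finitely supported probability $\mu$ on $\mathbb N$ with $\mu(A)\le2^{-k}$ for all $A\in\mathcal S_k$. The vector $y=\sqrt\mu$ has $\ell_2$-norm 1, while $\|y\|^2\le2^{1-k}$. So the basis of $Y$ is not equivalent to that of $\ell_2$. Since it is normalized and unconditional, $Y$ is not isomorphic to a Hilbert space.

As $Y$ has type 2, Kwapień's theorem [11] shows that it does not have cotype 2. Therefore $X=Y^*$ does not have type 2. □

**Remark 6.6.** By Lemma 3.1 and (1), the space in Theorem 6.5 has no bump function with Lipschitz derivative. By Theorem 5.3, it fails $R(\varphi)$ for some modulus $\varphi$.

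Two cases of the Question remain without a full characterization. We have not characterized $R(t)$ among the spaces which have type $p$ and cotype $q$ for all $p<2<q$. For a single modulus which is not a power, Theorem 5.1 gives only a necessary condition, under the assumptions stated there.
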